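# The Price of Beating Non-Convexity: Tight Bounds for Training Neural Networks with Score Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janzamin, Sedghi and Anandkumar showed how to train a non-degenerate two-layer network in polynomial time when the input density is smooth and known. Their sample bound depends polynomially on the input radius $r$, the second moment $J$ of the third order score function, the smallest tensor coefficient $\lambda$, and the smallest singular value $s$ of the weights. None of these polynomial factors is needed statistically. We determine which of them an efficient algorithm must pay. Let $N=r^2J/(\lambda^2s^4)$. Up to a fixed power of the dimension, $N$ samples suffice to reach small constant risk in polynomial time, and they are necessary unless noisy parities can be learned. In the same sense, $1/N$ is the largest squared approximation error that an efficient learner can tolerate. For statistical query algorithms we obtain an unconditional lower bound. Both bounds extend to overcomplete networks, where they match when the input radius is large enough.

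## 1 Introduction

Training a two-layer network is hard in the worst case, so efficient algorithms need assumptions. The NN-LIFT algorithm of Janzamin et al. (2015) makes two main ones: the input density is smooth and known, and the network is non-degenerate. It correlates the label with the third order score function of the density and decomposes the resulting tensor.

The guarantee is polynomial, but it involves quantities that play no role in the statistical problem. With unlimited time, least squares over a net of parameters learns $k$ neurons in dimension $d$ to risk $\epsilon^2$ from $O(kd\,\epsilon^{-2}\log(kr/\epsilon))$ samples (cf. Barron, 1994). The roughness of the density and the conditioning of the weights do not appear. Least squares also tolerates any approximation error, whereas the analysis of NN-LIFT needs a very small one.

Are these costs specific to the tensor method? Could an efficient algorithm pay only for the second order score? How close to a network must the target be? In this paper we answer these questions with a lower bound for all efficient learners and an algorithm that meets it.

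### 1.1 Summary of Results

We begin with the undercomplete case $k\le d$. Let $n$ be the number of samples and $\alpha$ the $L^2$ distance from the target to a non-degenerate network. Put
$$N:=\frac{r^2J}{\lambda^2s^4}.\tag{1}$$
The parameters are defined in Section 2.

**Theorem 1 (Informal lower bound).** *Assume that learning parity with noise (LPN) is hard. There is an absolute constant $C$ with the following property. For every polynomial scaling of $r,J,1/\lambda,1/s$ with $r,J\ge d^C$, there is an explicit smooth density under which no polynomial-time learner reaches risk $1/100$ when*
$$N(\alpha^2+1/n)\ge d^{C}.$$

The learner knows the density and may output any efficiently computable predictor.

**Theorem 2 (Informal upper bound).** *For every $\gamma>0$ there is a constant $C'$ such that a polynomial-time algorithm reaches risk $O(\alpha^2)+\epsilon^2$ whenever*
$$N(\alpha^2+1/n)\le \epsilon^\gamma d^{-C'}\qquad\text{and}\qquad n\ge d^{C'}\epsilon^{-2-\gamma}.$$

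Theorems 4 and 3 are the formal statements. The table compares the bounds, omitting fixed powers of $d$. Its first row collects the main requirements of Appendices C.1, C.3 and D of Janzamin et al.

| | Samples | Tolerated $\alpha^2$ |
|---|---|---|
| Analysis of NN-LIFT | $N/(s^2\epsilon^2)$ | $s^2\epsilon^2/N$ |
| Our algorithm | $(N+\epsilon^{-2})\epsilon^{-\gamma}$ | $\epsilon^\gamma/N$ |
| Limit for efficient learners | $N+\epsilon^{-2}$ | $1/N$ |
| Unlimited time | $\epsilon^{-2}\log(r/\epsilon)$ | any |

Thus the factor $1/(s^2\epsilon^2)$ that multiplies $N$ can essentially be removed, and $N$ itself cannot be reduced. Each exponent in (1) is separately optimal.

**Corollary 1.** *Assume that LPN is hard. Suppose that a polynomial-time learner reaches risk $1/100$ on all realizable undercomplete instances from $d^{O(1)}(1+r^aJ^b\lambda^{-c}s^{-e})$ samples. Then $a\ge2$, $b\ge1$, $c\ge2$ and $e\ge4$. One algorithm attains all four values.*

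**The third order is unavoidable.** Janzamin et al. motivate tensors by the non-uniqueness of matrix factorizations. That argument concerns recovering the weights from moments. Theorem 1 shows that any efficient method of *prediction* pays for the third order score, even when the weight matrix is orthogonal.

**Overcomplete networks.** When only the $m$-th Khatri–Rao power of the weight matrix has full column rank, NN-LIFT uses the score of order $3m$. Our algorithm uses order $2m+1$, and its cost is again (1). The lower bound matches for $m=2$ when $r\ge d^Cs^{-1/2}$, and for $m\ge3$ under a stronger condition on $r$.

### 1.2 Related works

**Algorithms.** Zhong et al. (2017) improved the dependence on $d$ and $\epsilon$ for Gaussian inputs. Gao et al. (2019) used score functions to design losses for general densities. For positive sums of ReLUs under Gaussian inputs, Diakonikolas et al. (2026) removed all dependence on conditioning. Our result shows that this is impossible in the model of Janzamin et al.

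**Hardness of learning networks.** Superpolynomial lower bounds for Gaussian inputs are known for restricted statistical query algorithms (Song et al., 2017; Goel et al., 2020; Diakonikolas et al., 2020) and from lattice assumptions (Li et al., 2024). Mondelli and Montanari (2019) derive hardness of properly learning overcomplete networks with polynomial activations from a conjecture on tensor decomposition. Closest to our setting, Daniely et al. (2023) prove hardness for depth-two ReLU networks with smoothed weights and inputs. These results identify classes that cannot be learned efficiently at all. We know of no earlier lower bound that determines the cost within the class that NN-LIFT does learn.

**Ideas that we use.** Making extra samples reveal a cryptographic key is an idea of Decatur et al. (1999); see also Servedio (2000) and Shalev-Shwartz et al. (2012). Our task is to make a non-degenerate network reveal its key as slowly as possible. Hiding Fourier phases from second moments is familiar from multi-reference alignment (Perry et al., 2019). Computing parity by alternating thresholds is classical.

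Our decomposition step is a variant of Jennrich's algorithm (Leurgans et al., 1993), with the flattening of Bhaskara et al. (2014). Evert and De Lathauwer (2022) study the perturbation of its joint eigenvalues. We match eigenvalues across nearby projections, as Kalai et al. (2010) match mixture components.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation

Fix $m\ge1$ and put $q:=2m+1$. The undercomplete case is $m=1$. If $A$ has columns $w_j$, then $A^{\odot m}$ has columns $w_j^{\otimes m}$. For a symmetric tensor $T$ of order $q$ and $\psi\in\mathbb R^d$, let $T_\psi$ be the $d^m\times d^m$ matrix obtained by contracting one mode with $\psi$. The score function of a density $p$ is $\mathcal S_q:=(-1)^q\nabla^{(q)}p/p$.

We assume $d\ge2$. We write $O^*(X)$ for a quantity of size at most $d^{c}X$, where $c$ depends only on $m$, and in Appendix A also on $\gamma$. We count real arithmetic operations, and treat eigenvalue computations and one-dimensional sampling as exact polynomial-time operations.

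### 2.2 Problem formulation

Let $\sigma(z)=1/(1+e^{-z})$. A network is a function
$$\tilde f(x)=\langle a_2,\sigma(A_1^\top x+b_1)\rangle+b_2,$$
where $A_1\in\mathbb R^{d\times k}$ has unit columns $w_j$ and the entries of $a_2,b_1$ lie in $[-1,1]$. Write $z_j=\langle w_j,x\rangle+b_1(j)$. We observe $n$ independent pairs $(x,y)$ with $x\sim p$, $y\in\{0,1\}$ and $\mathbb E[y\mid x]=f(x)$.

An *instance* with parameters $(r,J,\lambda,s,\alpha)$ is a pair $(p,f)$ for which some network $\tilde f$ satisfies the following conditions.

- **Smooth input:** $p\in C^\infty(\mathbb R^d)$ is supported in the ball of radius $r\ge1$, and $\mathbb E\|\mathcal S_q(x)\|_F^2\le J$.
- **Non-degenerate weights:** $A_1^{\odot m}$ has full column rank and $s_{\min}(A_1^{\odot m})\ge s$. In particular $k\le d^m$.
- **Non-vanishing coefficients:** $\lambda_j:=a_2(j)\,\mathbb E[\sigma^{(q)}(z_j)]$ satisfies $|\lambda_j|\ge\lambda$ for all $j$.
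- **Approximation:** $\mathbb E|f-\tilde f|^2\le\alpha^2$.

The instance is *realizable* if $\alpha=0$. For $m=1$, the quantity $\mathbb E\|M_3M_3^\top\|$ used by Janzamin et al. is within a factor $d$ of $\mathbb E\|\mathcal S_3\|_F^2$.

The learner knows $p$, $k$ and the parameters. It *reaches risk* $\epsilon^2$ if, on every instance, its output satisfies $\mathbb E_x|\hat f-f|^2\le\epsilon^2$ with probability at least $2/3$. Its running time includes the time to evaluate $\hat f$.

An LPN sample with secret $\zeta\in\{0,1\}^\ell$ is a pair $(u,y)$. Here $u$ is uniform in $\{0,1\}^\ell$, and $y$ is $\langle\zeta,u\rangle\bmod2$, flipped with probability $1/4$. The LPN assumption states that no $\operatorname{poly}(\ell)$-time algorithm distinguishes such samples, for a uniform secret, from uniform pairs with constant advantage.

## 3 The Algorithm and its Risk Bound

**Algorithm 1.** Put $t=1/(100k^2)$, $L=\lceil2/\gamma\rceil$ and $\tau=c_L(\epsilon/k)^{1/L}$, where $c_L>0$ is a small constant.

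1. Let $\widehat T$ be the average of $y\,\mathcal S_q(x)$ over half of the sample.
2. Draw independent $\theta,\theta'\sim\mathcal N(0,I_d)$. Let $U$ consist of orthonormal eigenvectors of $\widehat T_\theta$ for its $k$ eigenvalues of largest modulus.
3. Let $\Lambda_1(\psi)\le\dots\le\Lambda_k(\psi)$ be the real parts of the eigenvalues of $(U^\top\widehat T_\psi U)(U^\top\widehat T_\theta U)^{-1}$. Set
$$\hat\mu_j(i)=\frac{\Lambda_j(\theta'+te_i)-\Lambda_j(\theta')}{t}\quad(i\le d),\qquad \hat w_j=\frac{\hat\mu_j}{\|\hat\mu_j\|}.$$
4. Let $\mathcal F$ be the span of the constants and the functions $P(x)\,\sigma^{(i)}(\pm\langle\hat w_j,x\rangle+b)$. Here $P$ is a monomial of degree below $L$, $0\le i<L$, $j\le k$ and $b\in\tau\mathbb Z\cap[-1,1]$.
5. Fit the other half of the sample by least squares over $\mathcal F$, and truncate the fit to $[-1,1]$.

Step 3 reads the weights from eigenvalues, which saves the factor $s^{-2}$ in the sample size. Step 4 lets the regression correct small errors in the weights, which saves almost all of the factor $\epsilon^{-2}$.

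**Theorem 3 (Risk bound).** *For all $m\ge1$ and $\gamma>0$ there is a constant $C'$ such that the following holds. Let $0<\epsilon<1$, and suppose that $N(\alpha^2+1/n)\le\epsilon^\gamma d^{-C'}$ and $n\ge d^{C'}\epsilon^{-2-\gamma}$. Given the scores of the sample points, Algorithm 1 runs in time $\operatorname{poly}(n,d)$ and reaches risk $160\alpha^2+\epsilon^2$.*

## 4 The Lower Bound

The constant $C$ below depends only on $m$. The positive integer $B$ is arbitrary, so $N$ can be far larger than $d^C$.

**Conditions for Theorem 4:**

- $d^C\le r,J\le d^B$, $\ d^{-B}\le\lambda\le|\sigma^{(q)}(1)|/16$, and $d^{-B}\le s\le1$.
- If $m\ge2$, then also $s\le d^{-C}$ and $r\ge d^Cs^{-1/m}$.
- If $m\ge3$, then also $r\ge s^{-3}\sqrt{J/\lambda}$.

No derivative of $\sigma$ vanishes at $1$, because each is a nonzero integer polynomial in $\sigma$ and $\sigma(1)$ is transcendental.

**Theorem 4 (Lower bound).** *For every $m\ge1$ there is a constant $C$ such that the following holds. For every $B$ and every sufficiently large even $\ell$, there are $d,k$ with $\ell^2\le d\le\ell^{O(B)}$. For all $r,J,\lambda,s$ satisfying the conditions, there is a density $p$ with these properties.*

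1. *The density can be sampled, and its derivatives of any fixed order can be evaluated, in time $\operatorname{poly}(d)$.*
2. *Suppose that $N(\alpha^2+1/n)\ge d^C$, and that a learner reaches risk $1/100$ from $n$ samples in time $\mathsf T$ on the instances with density $p$. Then LPN samples of length $\ell$ can be distinguished from uniform pairs with advantage $1/2$ in time $(\mathsf T+n)\operatorname{poly}(d)$.*
3. *Unconditionally, a statistical query algorithm with tolerance $\tau\ge d^CN^{-1/2}$ needs at least $\tau^22^{\ell-1}$ queries to reach risk $1/100$ on the realizable instances with density $p$.*

A statistical query is a function $\phi(x,y)\in[-1,1]$, and its answer may be any number within $\tau$ of $\mathbb E\phi$.

**Remark 1 (Proof of Corollary 1).** Set one of $r,J,1/\lambda,1/s$ to $d^B$ and the other three to $d^C$. If the corresponding exponent were too small, part 2 would give a polynomial-time LPN distinguisher for large $B$. Theorem 3 attains the four exponents.

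**Remark 2 (The term $\epsilon^{-2}$).** Our networks take values in $[1/8,7/8]$ on the support of $p$. For small $\epsilon$, increasing $b_2$ by $3\epsilon$ gives another instance at Kullback–Leibler divergence $O(\epsilon^2)$ per sample. No predictor has risk at most $\epsilon^2$ for both, so $\Omega(\epsilon^{-2})$ samples are also necessary.

## 5 Discussions

**Lower order scores do not determine the cost.** Take $m=1$, $s=1$, $r=d^C$ and constant $\lambda$. In our construction $A_1$ is then orthogonal, the output weights are $\pm1/2$, and $\mathbb E\|\mathcal S_2\|_F^2=O^*(J^{2/3})$. Nevertheless, efficient learners need $J/d^{O(1)}$ samples. For $m=2$ our networks have $k=\Theta(d^{3/2})$, and the same comparison separates the fifth order score from the fourth.

**Relation to the hypotheses of NN-LIFT.** The hard networks have unit weight vectors and biases equal to $1$. Their coefficients $a_2(j)\mathbb E[\sigma^{(i)}(z_j)]$ are nonzero for every fixed $i\ge1$, including the order used for whitening. The density vanishes smoothly at the boundary of its support. It is not bounded below on the whole ball. Janzamin et al. use such a bound only in their Fourier step and propose relaxing it. Theorem 3 does not need it.

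## 6 Proof Sketch

### 6.1 Upper bound

The main step is a perturbation bound that needs no eigenvalue gap. It is proved in Appendix A.

**Lemma 5.** *Let $T=\sum_j\lambda_jw_j^{\otimes q}$, where the $w_j$ are the unit columns of $A_1$, $|\lambda_j|\ge\lambda$ and $s_{\min}(A_1^{\odot m})\ge s$. Let $\widehat T$ be symmetric with $\|\widehat T-T\|_F\le\eta\lambda s^2$, where $\eta\le d^{-c}$ for a sufficiently large $c=c(m)$. With probability at least $0.9$, Steps 2 and 3 give $\min_\pm\|\hat w_j\pm w_j\|=O^*(\eta)$ for all $j$, up to a permutation.*

### 6.2 Lower bound

We encode the LPN secret in a displacement of the weights of size about $1/r$. The density has a *far part* and a *near part*. On the far part all neurons are saturated, and the network computes the secret parity. The near part is a small cube around the origin, and it makes the coefficients $\lambda_j$ nonzero.

The near part must reveal as little as possible about the secret. We therefore need a group of neurons that can move in $\ell$ independent directions and stay non-degenerate, while their sum hardly changes near the origin.

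**Lemma 6.** *Under the conditions on $s$, there are $\kappa\in(0,1)$ and smooth unit vectors $v_0(h),\dots,v_{K-1}(h)\in\mathbb R^D$, for $h\in\mathbb R^\ell$, as follows. The integers $K,D$ depend only on $m,B,\ell$, and $\ell\le D\le\ell^{O(B)}$. Put $d=\ell(D+1)$, $k=\ell K$ and*
$$w_j(h)=\bigl(\sqrt{1-\kappa^2},\ \kappa v_j(h)\bigr),\qquad G_h(x)=\sum_j\sigma(\langle w_j(h),x\rangle+1).$$

- **(a)** *We have $1/(1-\kappa^2)=O^*(1)$. Also $\kappa\ge1/2$ if $m=1$, and $\kappa\ge s^{1/m}$ otherwise.*
- **(b)** *The first and second derivatives of each $v_j$ are $O^*(1)$, and $1/\|v_j(0)-v_0(0)\|=O^*(1)$ for $j\ne0$.*
- **(c)** *There are vectors $t_1,\dots,t_\ell$ of norm $O^*(1)$ with $\langle t_l,v_0(h)\rangle=h_l+O^*(\|h\|^2)$.*
- **(d)** *The matrix with columns $w_j(h)^{\otimes m}$ has smallest singular value at least $s$ for $\|h\|\le h_0$, where $1/h_0=O^*(1)$.*
- **(e)** *For $\|x\|\le1/d$, we have $|G_h(x)-G_0(x)|=O^*(\kappa s^2\|h\|\,\|x\|^q)$, plus $O^*(\|h\|^2)$ if $m\ge3$.*

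The factor $s^2$ in (e) matches the factor $s^2$ in Lemma 5. Appendix B constructs the vectors from Fourier bases for $m=1$, Kerdock codes for $m=2$, and regular polygons for $m\ge3$. Appendix C builds the network from $\ell$ copies of $G_h$ and completes the reduction.

## 7 Conclusion

Under LPN, the quantity $N$ determines both the sample size and the approximation error at which non-degenerate undercomplete networks become efficiently learnable, up to a fixed power of $d$. We have not optimized that power. It also remains open whether the restrictions on $r$ for $m\ge2$ are necessary.

## Appendix A. Proof of Theorem 3

**Proof of Lemma 5.** Put $\mu_j=w_j/\langle w_j,\theta\rangle$. These vectors are distinct, since the $w_j^{\otimes m}$ are independent. By Markov's inequality and Gaussian anticoncentration, with probability at least $0.9$,
$$\|\theta\|,\|\theta'\|\le10\sqrt d,\qquad|\langle w_j,\theta\rangle|\ge t,\qquad|\langle\mu_j-\mu_{j'},\theta'\rangle|>t\|\mu_j-\mu_{j'}\|\tag{2}$$
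for all $j$ and all $j'\ne j$. Assume (2).

Write $W=A_1^{\odot m}$ and $D_\psi=\operatorname{Diag}(\lambda_j\langle w_j,\psi\rangle)$, so that $T_\psi=WD_\psi W^\top$. The $k$-th singular value of $T_\theta$ is at least $t\lambda s^2$, and $\|\widehat T_\theta-T_\theta\|\le t\lambda s^2/4$. Hence $\widehat T_\theta U=UE$ for a diagonal matrix $E$ whose diagonal entries have modulus at least $3t\lambda s^2/4$.

Let $\Pi$ project onto the orthogonal complement of the range of $W$. Then $\Pi U=\Pi(\widehat T_\theta-T_\theta)UE^{-1}$ has norm at most $1/3$. Consequently the square matrix $H=U^\top W$ has $s_{\min}(H)\ge s/2$, and
$$U^\top\widehat T_\psi U=H(D_\psi+F_\psi)H^\top,\qquad\|F_\psi\|\le4\eta\lambda\|\psi\|.$$
The matrix in Step 3 is therefore similar to
$$(D_\psi D_\theta^{-1}+F_\psi D_\theta^{-1})(I+F_\theta D_\theta^{-1})^{-1}.$$
Since $\|D_\theta^{-1}\|\le1/(t\lambda)$, this matrix is within $O^*(\eta)$ of $\operatorname{Diag}(\langle\mu_j,\psi\rangle)$ for every $\psi$ used by the algorithm.

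By Gershgorin's theorem, a connected component formed by $i$ discs contains exactly $i$ eigenvalues. So the eigenvalues can be matched to the numbers $\langle\mu_j,\psi\rangle$ with error $O^*(\eta)$. Taking real parts and sorting both lists does not increase this error.

Number the components so that $\langle\mu_j,\theta'\rangle$ increases with $j$. By the last inequality in (2), the order is the same for each $\theta'+te_i$. Thus $\hat\mu_j(i)=\mu_j(i)+O^*(\eta)$. Since $\|\mu_j\|\ge1/\|\theta\|$, normalizing proves the lemma. ∎

We also use the following result.

**Fact 1** (Györfi et al., 2002, Theorem 11.3). *Let $y\in[0,1]$ have regression function $f$. The least squares fit to $n$ samples over a linear space $\mathcal F$, truncated to $[-1,1]$, has expected risk at most*
$$c\,\frac{(1+\log n)\dim\mathcal F}{n}+8\inf_{g\in\mathcal F}\mathbb E|g-f|^2,$$
*where $c$ is an absolute constant.*

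**Proof of Theorem 3.** Integration by parts gives $\mathbb E[\tilde f\mathcal S_q]=\mathbb E[\nabla^{(q)}\tilde f]=T$. The bias of $\widehat T$ has Frobenius norm at most $\alpha\sqrt J$ by Cauchy–Schwarz, and its total variance is $O(J/n)$. So with probability at least $0.9$, Lemma 5 applies with
$$\eta=O\bigl(\sqrt{N(\alpha^2+1/n)}\,/\,r\bigr).$$
For large $C'$, its conclusion gives $\min_\pm\|\hat w_j\pm w_j\|\le\tau/r$.

On the support of $p$, each $z_j$ is then within $2\tau$ of some $\hat z_j=\pm\langle\hat w_j,x\rangle+b$ with $b$ in the grid. The difference $z_j-\hat z_j$ is affine in $x$. Hence the Taylor polynomial of degree $L-1$ of $\sigma(z_j)$ about $\hat z_j$ lies in $\mathcal F$. Summing over $j$, some member of $\mathcal F$ is uniformly within $O(k\tau^L)\le\epsilon/20$ of $\tilde f$.

We have $\dim\mathcal F=O^*(\epsilon^{-1/L})$. By Fact 1 and the assumption on $n$, the expected risk is at most $16\alpha^2+\epsilon^2/10$. Markov's inequality gives the stated risk with probability $0.9$. The three failure probabilities sum to less than $1/3$. ∎

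## Appendix B. Proof of Lemma 6

We take $\ell$ large enough that constants depending on $B$ are at most $d$.

### B.1 The undercomplete case

Let $L=2B+2$ and $\mathcal A=\{\nu\in\mathbb Z^\ell:\|\nu\|_1\le L\}$. Choose a prime $K\in(|\mathcal A|^2,2|\mathcal A|^2]$ and $g\in\mathbb Z_K^\ell$ such that $\nu\mapsto\langle\nu,g\rangle$ is injective on $\mathcal A$. The entries of $g$ can be chosen greedily, because a pair $\nu\ne\nu'$ whose last differing coordinate is $l$ forbids one value of $g_l$.

For $c\in\mathbb Z_K$, define
$$\phi_c(h)=\begin{cases}\langle\nu,h\rangle&\text{if }c=\langle\nu,g\rangle\text{ with }\nu\in\mathcal A,\\0&\text{otherwise.}\end{cases}$$
Then $\phi_0=0$, $\phi_{-c}=-\phi_c$ and $|\phi_c(h)|\le L\|h\|$.

Let $\Sigma=\{0,\pm g_1,\dots,\pm g_\ell\}$. Put $\beta_c=s/\sqrt K$ for $c\notin\Sigma$ and $\beta_c=\beta$ for $c\in\Sigma$, where $\beta>0$ is fixed by $\sum_c\beta_c^2=1$. Thus $1/K\le\beta^2\le1/(2\ell+1)$.

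Identify $\mathbb R^K$ with the real inner product space $\{x\in\mathbb C^{\mathbb Z_K}:x_{-c}=\bar x_c\}$, and define unit vectors by
$$w_j(h)_c=\beta_c\exp\bigl(\mathrm i(2\pi jc/K+\phi_c(h))\bigr),\qquad j\in\mathbb Z_K.$$
The coordinate $c=0$ always equals $\beta$. So these vectors have the required form with $D=K-1$ and $1-\kappa^2=\beta^2$, which gives (a).

The derivative bounds in (b) are immediate. For $j\ne0$, coordinate $g_1$ of $w_j(0)-w_0(0)$ has modulus at least $4\beta/K$, which completes (b). Part (c) follows from $\operatorname{Im}w_0(h)_{g_l}=\beta\sin h_l$.

The matrix of the $w_j(h)$ is a diagonal matrix times the Fourier matrix. Its singular values are $\sqrt K\beta_c\ge s$, which gives (d). It is orthogonal when $s=1$.

For (e), orthogonality of characters gives
$$\sum_j\langle w_j(h),x\rangle^i=K\sum_{c_1+\dots+c_i=0}e^{\mathrm i(\phi_{c_1}(h)+\dots+\phi_{c_i}(h))}\prod_{a=1}^i\beta_{c_a}\bar x_{c_a}.\tag{3}$$
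For $i\le2$, the phases cancel in every term. For $3\le i\le L$, they cancel whenever at most one index lies outside $\Sigma$. Indeed, suppose that $c_a=\langle\nu_a,g\rangle$ with $\|\nu_a\|_1\le1$ for all $a<i$. Then $c_i$ corresponds to $-\sum_{a<i}\nu_a\in\mathcal A$.

Every remaining term has two indices outside $\Sigma$. By Cauchy–Schwarz,
$$\sum_{c\notin\Sigma}\beta_c|x_c|\le s\|x\|,\qquad\sum_c\beta_c|x_c|\le\|x\|.$$
Hence, for $3\le i\le L$, the sum (3) differs from its value at $h=0$ by $O^*(s^2\|h\|\|x\|^i)$.

Now expand $\sigma(1+z)$ to degree $L$. The remainder has derivative $O(|z|^L)$, so it contributes $O^*(\|h\|\|x\|^{L+1})$ to $G_h-G_0$. Since $\|x\|^{L-2}\le d^{-2B}\le s^2$, part (e) follows.

### B.2 The overcomplete case

We construct unit vectors $v_j(h)$ that have first and second derivatives $O^*(1)$, satisfy (c), and have two further properties.

- **(I)** There are polynomials $P_j$ of degree at most $m$, with coefficients $O^*(1)$, such that $P_j(v_i(0))=1_{\{i=j\}}$.
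- **(II)** For every polynomial $P$ of degree at most $2m$, the function $h\mapsto\sum_jP(v_j(h))$ has zero gradient at $0$. For $m=2$ it is constant.

We first check that these properties suffice. The polynomial $P_0$ is $O^*(1)$-Lipschitz on the unit ball, which gives the separation in (b).

Let $\kappa\le1/2$ and write $w=(w_*,w')$. Substitute $v=w'/\kappa$ in $P_j$, and homogenize with powers of $w_*/\sqrt{1-\kappa^2}$. This gives tensors $Y_j$ of norm $O^*(\kappa^{-m})$ with
$$\langle Y_j,w_i(h)^{\otimes m}\rangle=P_j(v_i(h))=1_{\{i=j\}}+O^*(\|h\|).$$
So for a suitable $h_0$, the singular value in (d) is at least $d^{-C_0}\kappa^m$, where $C_0=C_0(m)$. Choose $\kappa=(d^{C_0}s)^{1/m}$. This is at most $1/2$ because $s\le d^{-C}$, and we obtain (a) and (d).

For (e), write $x=(x_*,x')$. Expand $\sigma$ to degree $2m$ about $1+\sqrt{1-\kappa^2}\,x_*$, in the variable $\kappa\langle v_j(h),x'\rangle$. By (II), the polynomial part of $G_h-G_0$ is zero for $m=2$ and $O^*(\|h\|^2)$ otherwise. The remainder has derivative $O(|z|^{2m})$, so it contributes $O^*(\|h\|(\kappa\|x\|)^q)$. Finally, $\kappa^q=O^*(\kappa s^2)$.

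Both constructions use orthonormal vectors $e_0,\dots,e_\ell$ and the rotation
$$R_h=\exp\Bigl(\sum_{l=1}^\ell h_l(e_le_0^\top-e_0e_l^\top)\Bigr).$$
It satisfies $\langle e_l,R_he_0\rangle=h_l+O^*(\|h\|^2)$, which will give (c).

**Construction for $m=2$.** We use the following consequence of Kerdock codes.

**Fact 2** (Cameron and Seidel, 1973; Calderbank et al., 1997). *If $M\ge4$ is a power of $4$, then $\mathbb R^M$ has $M/2+1$ explicit orthonormal bases $\mathcal B_a$ such that $\langle b,b'\rangle^2=1/M$ for vectors from different bases.*

Let $M$ be the least power of $4$ above $\ell$, and take $e_0,\dots,e_\ell\in\mathcal B_1$. Let $e'_a$ be the standard basis of $\mathbb R^{M/2+1}$. Our vectors are
$$(\pm R_hb,\ e'_a)/\sqrt2,\qquad b\in\mathcal B_a,\quad a\le M/2+1,$$
with $v_0(h)=(R_he_0,e'_1)/\sqrt2$.

Write a point as $(\xi,\chi)/\sqrt2$. At $h=0$, the polynomial
$$\tfrac12\Bigl(\langle b,\xi\rangle^2-\frac{1-\chi_a}{M}\pm\chi_a\langle b,\xi\rangle\Bigr)$$
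equals $1$ at $(\pm b,e'_a)/\sqrt2$ and $0$ at all the other vectors. This is (I).

For (II), consider a monomial of degree at most four. If its degree in $\xi$ is odd, its sum vanishes. If that degree is $0$ or $2$, its sum over each rotated basis is independent of $h$. It remains to show that $Z=\sum_a\sum_{b\in\mathcal B_a}b^{\otimes4}$ is rotation invariant.

The sum has $V=M(M+2)/2$ terms, and Fact 2 gives $\|Z\|_F^2=3V/2$. The average of $Z$ over the orthogonal group is $V\,\mathbb E[\theta^{\otimes4}]$, for $\theta$ uniform on the sphere. Its squared norm is $3V^2/(M(M+2))=3V/2$. Averaging is an orthogonal projection, so $Z$ equals its average.

**Construction for $m\ge3$.** In $\mathbb R^{2\ell+1}$, with orthonormal basis $e_0,e_l,e'_l$ for $1\le l\le\ell$, consider the circles
$$\gamma_l(\vartheta)=\frac{1+\cos\vartheta}2\,e_0+\frac{\sin\vartheta}{\sqrt2}\,e_l+\frac{1-\cos\vartheta}2\,e'_l.$$
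They lie on the unit sphere and pass through $e_0$. Our vectors are $v_0(h)=R_he_0$ and
$$\gamma_l(2\pi a/q+\sqrt2h_l),\qquad 1\le l\le\ell,\quad1\le a\le2m.$$

Fix $l$ and $a$. Some trigonometric polynomial of degree $m$ equals $1$ at $2\pi a/q$ and $0$ at the other multiples of $2\pi/q$ modulo $2\pi$. Express it as a polynomial of degree $m$ in the coordinates of $\gamma_l$ along $e_l$ and $e'_l$. Its constant term is its value at $\vartheta=0$, which is zero. So it vanishes on all the other circles. Taking $P_0$ to be one minus the sum of these polynomials gives (I).

Since $\partial_{h_l}v_0(0)=\sqrt2\,\gamma_l'(0)$, we have
$$\partial_{h_l}\sum_jP(v_j(h))\Big|_{h=0}=\sqrt2\sum_{a=0}^{q-1}(P\circ\gamma_l)'(2\pi a/q).$$
The function $(P\circ\gamma_l)'$ is a trigonometric polynomial of degree below $q$ with mean zero. So the sum vanishes, which gives (II). ∎

## Appendix C. Proof of Theorem 4

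### C.1 The networks

Split $x\in\mathbb R^d$ into blocks $x^{(1)},\dots,x^{(\ell)}\in\mathbb R^{D+1}$. For $\zeta\in\{0,1\}^\ell$ and a small $\delta>0$ chosen below, let
$$\tilde f_\zeta(x)=\frac14+\frac12\sum_{i=1}^\ell(-1)^{i-1}G_{\delta\zeta}(x^{(i)}).$$
This is a network with $k$ neurons. Weights in different blocks are orthogonal, so Lemma 6(d) gives $s_{\min}(A_1^{\odot m})\ge s$ whenever $\delta\sqrt\ell\le h_0$.

For $u\in\{0,1\}^\ell$ and $i\le\ell$, define the affine function
$$F_{i,u}(v)=\Gamma\bigl(1-\langle v,v_0(0)\rangle\bigr)+\sum_lu_l\langle t_l,v\rangle-\delta(i-\tfrac12).$$
On unit vectors, its first term equals $\frac\Gamma2\|v-v_0(0)\|^2$. By Lemma 6(b,c), we can fix $\Gamma=O^*(1)$ so that, for all $\delta$ below a fixed inverse power of $d$,
$$F_{i,u}(v_j(\delta\zeta))\ge1\quad(j\ne0),\qquad\bigl|F_{i,u}(v_0(\delta\zeta))-\delta(\langle\zeta,u\rangle-i+\tfrac12)\bigr|\le\frac\delta4.\tag{4}$$
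The second inequality holds because its left side is $O^*(\delta^2)$.

Let $X(u)\in\mathbb R^d$ be the vector whose blocks satisfy, for all $v$,
$$\bigl\langle(\sqrt{1-\kappa^2},\kappa v),\,X(u)^{(i)}\bigr\rangle=\frac{8d}\delta F_{i,u}(v).$$
It does not depend on $\zeta$. By Lemma 6(a), $\|X(u)\|+\sqrt d\le d^{C_1}/(\kappa\delta)$ for some $C_1=C_1(m)$. We set
$$\delta=\frac{d^{C_1}}{r\kappa}.$$
The conditions give $r\kappa\ge d^C/2$. So for large $C$, this $\delta$ is as small as required above.

### C.2 The density

Let $\xi\in[-1,1]^d$ have independent coordinates with density proportional to $\exp(-1/(1-z^2))$. Each derivative of this function, divided by the function itself, is rational with poles only at $\pm1$, and so has finite second moment. Hence the law of $\rho\xi$ satisfies $\mathbb E\|\mathcal S_q\|_F^2\le C_qd^q\rho^{-2q}$ for a constant $C_q\ge1$. Put
$$\omega=\frac{8\lambda}{|\sigma^{(q)}(1)|}\le\frac12,\qquad\rho^{2q}=\frac{2C_qd^q\omega}J.$$
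We define $p$ as the law of
$$x=\begin{cases}\rho\xi&\text{with probability }\omega\quad\text{(the near part)},\\X(u)+\xi,\ \ u\text{ uniform}&\text{otherwise}\quad\text{(the far part)}.\end{cases}$$
Since $J\ge d^C$, we have $\|x\|\le1/(kd)$ on the near part. The whole support lies in the ball of radius $r$. The functional $p\mapsto\int\|\nabla^{(q)}p\|_F^2/p$ is convex, so
$$\mathbb E\|\mathcal S_q\|_F^2\le C_qd^q(\omega\rho^{-2q}+1)\le J.$$

On the far part, (4) shows that every neuron has input of modulus at least $2d-\sqrt d-1\ge d$. Neuron $0$ of block $i$ has positive input exactly when $\langle\zeta,u\rangle\ge i$. All other neurons have positive input, and their limiting values cancel because $\ell$ is even. Therefore
$$\Bigl|\tilde f_\zeta(X(u)+\xi)-\tfrac14-\tfrac12(\langle\zeta,u\rangle\bmod2)\Bigr|\le ke^{-d}.\tag{5}$$

On the near part, every neuron has input within $1/(kd)$ of $1$, so the two parts are disjoint. Moreover $\tilde f_\zeta(0)=1/4$, and $\tilde f_\zeta$ is $(k/8)$-Lipschitz. Together with (5), this gives $\tilde f_\zeta\in[1/8,7/8]$ on the support of $p$.

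Since $|\sigma^{(q)}(z)|=O(e^{-|z|})$, we also have
$$|\lambda_j|\ge\tfrac14\omega|\sigma^{(q)}(1)|-O(e^{-d})\ge\lambda.$$
Thus each $(p,\tilde f_\zeta)$ is a realizable instance with the prescribed parameters.

By (5), the bit $u_l$ can be read from a far point $x$ by evaluating $\tilde f_\zeta(x)$ at the $l$-th standard basis vector $\zeta$. Given $u$, the density is an explicit product. This proves part 1.

### C.3 A nearby target that can be simulated

Let $f_\zeta$ equal $\tilde f_0$ on the near part and $\frac14+\frac12(\langle\zeta,u\rangle\bmod2)$ on the far part. We claim that
$$\Delta^2:=\max_\zeta\mathbb E|f_\zeta-\tilde f_\zeta|^2=O^*(1/N).\tag{6}$$

On the near part, Lemma 6(e) gives
$$|\tilde f_\zeta-\tilde f_0|=O^*(\kappa\delta s^2\rho^q)=O^*(s^2\rho^q/r).$$
For $m\ge3$ there is an additional term $O^*(\delta^2)=O^*(r^{-2}s^{-1})$. It obeys the same bound, because the last condition of the theorem gives $1/r\le s^3\sqrt{\lambda/J}\le s^3\rho^q$. Combining this with (5),
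$$\Delta^2\le O^*\Bigl(\frac{\omega s^4\rho^{2q}}{r^2}\Bigr)+k^2e^{-2d}=O^*\Bigl(\frac{\lambda^2s^4}{r^2J}\Bigr).$$
The exponential term is absorbed because $N\le d^{9B}$. This proves (6).

### C.4 Reduction from LPN

Given LPN samples, generate each training example as follows.

- With probability $\omega$, draw $x=\rho\xi$ and a label with mean $\tilde f_0(x)$.
- Otherwise, take an LPN sample $(u,y)$ and output $(X(u)+\xi,\,y)$.

This procedure does not use the secret, and its examples have regression function exactly $f_\zeta$.

By (6), for large $C$ the hypothesis of part 2 implies $\alpha^2+1/n\ge1000\Delta^2$. There are two cases.

If $\alpha\ge\Delta$, then $(p,f_\zeta)$ is itself an instance. The learner reaches risk $1/100$ for $f_\zeta$ with probability at least $2/3$.

Otherwise $n\Delta^2\le1/500$. The Kullback–Leibler divergence of one simulated example from one example of $\tilde f_\zeta$ is at most
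$$\mathbb E\frac{(f_\zeta-\tilde f_\zeta)^2}{\tilde f_\zeta(1-\tilde f_\zeta)}\le10\Delta^2.$$
By Pinsker's inequality, the two samples of size $n$ are within total variation $\sqrt{5n\Delta^2}\le1/10$. So the learner reaches risk $1/100$ for $\tilde f_\zeta$ with probability at least $2/3-1/10$.

In either case, a successful $\hat f$ has conditional risk at most $1/50$ on the far part. On a fresh pair $(u,y)$, predict $1$ exactly when $\hat f(X(u)+\xi)>1/2$. By (5) and Markov's inequality, this prediction differs from the parity with probability at most
$$\frac{1/50}{(1/4-ke^{-d})^2}\le\frac13.$$
It therefore agrees with $y$ with probability at least $7/12$.

For uniform pairs, the agreement probability is exactly $1/2$ for every $\hat f$. A constant number of fresh pairs separates these two agreement rates with error at most $1/100$. We answer "uniform" if the learner or its predictor exceeds the time bound. The advantage is at least $2/3-1/10-2/100>1/2$, which proves part 2.

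### C.5 Statistical queries

Let $\bar f$ equal $\tilde f_0$ on the near part and $1/2$ on the far part. The functions $f_\zeta-\bar f$ are orthogonal in $L^2(p)$, each with squared norm $(1-\omega)/16$.

For a query $\phi$, put $\psi(x)=\phi(x,1)-\phi(x,0)$. Bessel's inequality gives
$$\sum_\zeta\bigl(\mathbb E[\psi\,(f_\zeta-\bar f)]\bigr)^2\le\frac14.$$
So at most $\tau^{-2}$ of these correlations exceed $\tau/2$ in modulus. By (6), $2\Delta\le\tau/2$. Hence the mean of $\phi$ under $\bar f$ is a valid answer for $\tilde f_\zeta$ for all but $\tau^{-2}$ secrets. Let the oracle give this answer whenever it is valid.

Fix the randomness of an algorithm that makes $Q$ queries. Outside a set of $Q\tau^{-2}$ secrets, it receives the same answers and returns the same $\hat f$. Distinct networks $\tilde f_\zeta$ are at distance at least $1/4-2\Delta>1/5$ in $L^2(p)$, so this $\hat f$ has risk at most $1/100$ for at most one of them.

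Averaging over the randomness gives $Q\tau^{-2}+1\ge\frac23\,2^\ell$. Thus $Q\ge\tau^22^{\ell-1}$, which proves part 3. ∎
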